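# SIDE INFORMATION AT THE ENCODER IN COMPRESSIVE SENSING: THE ORDER-OPTIMAL NUMBER OF MEASUREMENTS FOR $\ell_1$-$\ell_1$ RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider noiseless Compressive Sensing (CS) in which both the encoder and the decoder know a signal $\mathbf w$ similar to the target $\mathbf x^\star$, and the decoder solves an $\ell_1$-$\ell_1$ problem. Song, Mota, Deligiannis and Rodrigues bounded the number of measurements for one Gaussian design with diagonal covariance. We determine, up to absolute constants, the least number with which any design recovers each signal of a given mismatch profile with probability at least $1/2$. It is
$$r+k+k\,\frac{\ln(s_w/k)}{\ln(2k/q)}.$$
Here $s_w$ is the sparsity of $\mathbf w$ and $r$ is the number of components it misses. The parameter $k$ is the smaller of the sparsities of $\mathbf x^\star$ and $\mathbf x^\star-\mathbf w$ on the support of $\mathbf w$. The parameter $q$ counts one kind of mismatch, namely sign errors when $\mathbf w$ is mostly exact, and the last term is absent if $q=0$. The upper bound uses Gaussian rows with a non-diagonal covariance, built from $k$, $r$ and the signs of $\mathbf w$. The lower bound holds for every matrix. The constants are large, so the result concerns growth rates.

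***Index Terms*—** Compressive Sensing, side information, measurement design, $\ell_1$-$\ell_1$ minimization, lower bounds

## 1. INTRODUCTION

Compressive Sensing (CS) [1, 2] recovers a sparse signal from few linear measurements. Often a related signal is known before acquisition starts, such as an earlier scan or the previous video frame. This side information can guide both the reconstruction and the choice of measurements.

At the decoder, its effect is well understood for i.i.d. Gaussian matrices. Bounds for $\ell_1$-$\ell_1$ minimization appear in [3], and the choice of weights in weighted $\ell_1$ minimization is studied in [4–6]. Song et al. [7] brought side information to the encoder by lowering the variance of the columns outside its support. Their bound charges a logarithm of the ambient dimension for each missed component. It also has a term proportional to the sparsity of the side information, however accurate that information is.

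Other matrices are known to help in related problems. A common bias in the entries helps to recover binary signals [8]. Barvinok, Lee and Novik [9] construct centrally symmetric polytopes of dimension $r^{1+o(1)}$, with arbitrarily many vertices, in which most $r$-sets of vertices span faces. This corresponds to $\ell_1$ recovery of most $r$-sparse signals at a cost independent of the ambient dimension. To our knowledge, the best possible design for $\ell_1$-$\ell_1$ minimization has not been identified.

We find the cost of the best design, up to absolute constants, for all values of the mismatch parameters. Unlike the bounds in [3, 7], it is not a sum of separate charges for each kind of mismatch. When the side information is mostly exact, a single sign error raises the price of all the other errors on its support.

**Problem statement.** Let $\mathbf x^\star\in\mathbb R^n$ have sparsity $s$, and let $\mathbf w\in\mathbb R^n$ have support $T$ of size $s_w$. The encoder knows $\mathbf w$ and the mismatch counts defined below, but not the positions of the mismatches. It draws $\mathbf A\in\mathbb R^{m\times n}$, $m\ge1$, from a distribution of its choice and sends $\mathbf y=\mathbf A\mathbf x^\star$. The decoder solves
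$$\underset{\mathbf x}{\text{minimize}}\quad f(\mathbf x):=\|\mathbf x\|_1+\|\mathbf x-\mathbf w\|_1\qquad\text{subject to}\quad \mathbf A\mathbf x=\mathbf y. \tag{1}$$
We say that $\mathbf x^\star$ is *recovered* if it is the unique solution, and we ask how small $m$ can be.

## 2. BACKGROUND

The coordinates $i\in T$ fall into five types. The type determines the $i$-th factor $\partial_i f$ of the subdifferential $\partial f(\mathbf x^\star)$.

**Table 1.** Types of coordinates in $T$.

| type | reversed | vanished | shrunk | exact | enlarged |
|---|---|---|---|---|---|
| $x_i^\star/w_i$ | $<0$ | $0$ | in $(0,1)$ | $1$ | $>1$ |
| $\operatorname{sign}(w_i)\,\partial_i f$ | $\{-2\}$ | $[-2,0]$ | $\{0\}$ | $[0,2]$ | $\{2\}$ |

For $i\notin T$, the factor is $[-2,2]$ if $x_i^\star=0$ and $\{2\operatorname{sign}x_i^\star\}$ otherwise.

Let $c$ and $z$ count the exact and the vanished coordinates, and let $r:=|\{i\notin T:x_i^\star\ne0\}|$. The remaining parameters of [7] are $v=c+z$, $\xi=z-c$, and $\overline h$, which is $r$ plus the number of reversed or enlarged coordinates. Note that
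$$\tfrac12(s_w+r)\le s+\tfrac{\xi}{2}\le s_w+r. \tag{2}$$

The design in [7] has independent Gaussian entries, with variance $1$ in the columns of $T$ and $\varepsilon\in(0,1]$ elsewhere. For $r,v>0$, Proposition 1 of [7] gives the measurement bound
$$m\ge 2\big(\varepsilon\overline h+(1-\varepsilon)r\big)\ln\frac{n}{s+\xi/2}+\frac7{10}\Big(s+\frac\xi2\Big)+\frac{1-\sqrt\varepsilon}{2}\,v+1. \tag{3}$$
The bound for $\varepsilon=1$ in [3, Theorem 1] has $7/5$ in place of $7/10$. We use only the order of (3), and only for comparison.

As in [3, 7], our upper bound rests on the Gaussian width $\omega(\Omega):=\mathbb E\sup_{\mathbf a\in\Omega}\langle\mathbf g,\mathbf a\rangle$, where $\mathbf g$ is a standard Gaussian vector.

**Theorem 1** (Gordon [10]; see [11, Theorem 3.2 and Corollary 3.3]). *Let $\Omega$ be a nonempty closed subset of the unit sphere, and let $\mathbf G$ have $m$ rows and i.i.d. standard Gaussian entries. Let $\lambda_m\ge m/\sqrt{m+1}$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. If $\omega(\Omega)\le\lambda_m$, then $\ker\mathbf G$ meets $\Omega$ with probability at most $\exp(-\frac12(\lambda_m-\omega(\Omega))^2)$.*

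In particular, this probability is at most $e^{-m/50}$ when $\omega(\Omega)^2\le m/4$.

## 3. AN ORDER-OPTIMAL CS SYSTEM WITH SIDE INFORMATION

Subsection 3.1 describes the design and subsection 3.2 states the bounds. The proofs are in subsections 3.3 and 3.4. Put
$$k:=s_w-\max\{c,z\},\qquad q:=\begin{cases}\text{number of reversed coordinates}&\text{if }c\ge z,\\ \text{number of enlarged coordinates}&\text{if }c<z.\end{cases}$$
Thus $0\le q\le k$. We assume throughout that $k+r\ge1$.

### 3.1. Measurement Design and Signal Reconstruction

**A tree map.** Take a nonempty index set $X$ and integers $\kappa\ge1$ and $b\ge2$. Put $p:=\lceil16\ln b\rceil$, and fix unit vectors $\mathbf e_1,\dots,\mathbf e_b\in\mathbb R^p$ at mutual distance at least $1$. These exist by a union bound, since two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-p/8}$.

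Let $L\ge0$ be the least integer with $\kappa b^{L+1}\ge|X|$. Label the indices by a uniformly random injection
$$j\mapsto(j_0,j_1,\dots,j_L)\in\{1,\dots,\kappa b\}\times\{1,\dots,b\}^L.$$
The level-$\ell$ *cell* $Q_\ell(j)$ consists of the indices whose labels begin with $(j_0,\dots,j_\ell)$. Cells of different levels are treated as distinct objects. Define
$$\boldsymbol\tau_\ell(j):=\sum_{a=1}^{L-\ell}5^{-a}\mathbf e_{j_{\ell+a}},\qquad \boldsymbol\psi_\ell(j):=\big(1,\ \boldsymbol\tau_\ell(j),\ \|\boldsymbol\tau_\ell(j)\|^2\big)\in\mathbb R^{p+2},$$
where $\|\cdot\|$ is the Euclidean norm. Then $\|\boldsymbol\tau_\ell(j)\|\le1/4$.

A coefficient vector $\boldsymbol\zeta$ consists of a scalar $\zeta_\emptyset$ and a block $\boldsymbol\zeta_Q\in\mathbb R^{p+2}$ for each cell $Q$. With $t:=80\sqrt{p+2}$, the *tree map* $\mathbf F$ with parameters $(X,\kappa,b)$ is
$$(\mathbf F\boldsymbol\zeta)_j:=\zeta_\emptyset+\frac1t\sum_{\ell=0}^L100^{-\ell}\big\langle\boldsymbol\zeta_{Q_\ell(j)},\boldsymbol\psi_\ell(j)\big\rangle,\qquad j\in X. \tag{4}$$
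It maps onto $\mathbb R^X$, because the cells of level $L$ are singletons.

**The measurement matrix.** Let $\theta>0$ be the absolute constant fixed in subsection 3.3, and put
$$\kappa_1:=\max\{k,1\},\qquad\kappa_2:=\max\{r,1\},\qquad b_a:=\lceil e^{\theta m/\kappa_a}\rceil\quad(a=1,2).$$
Let $\mathbf F_1$ and $\mathbf F_2$ be tree maps with parameters $(T,\kappa_1,b_1)$ and $(T^c,\kappa_2,b_2)$. Set
$$\mathbf B:=\begin{pmatrix}\operatorname{diag}(\operatorname{sign}\mathbf w_T)\,\mathbf F_1&0\\0&2\mathbf F_2\end{pmatrix},\qquad\boldsymbol\Sigma:=\mathbf B\mathbf B^{\mathsf T}, \tag{5}$$
omitting a block if its index set is empty. Given the labels, the rows of $\mathbf A$ are drawn independently from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The decoder solves (1) without modification.

### 3.2. Theoretical Bounds

Define
$$\Psi:=r+k+k\,\frac{\ln(s_w/k)}{\ln(2k/q)}, \tag{6}$$
where the last term is $0$ if $q=0$.

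**Proposition 1.** *There is an absolute constant $C$ with the following property. If $\mathbf A$ is designed as in (5) and $m\ge C\Psi$, then $\mathbf x^\star$ is recovered with probability at least*
$$1-3\big(e(k+r)\big)^{-2m/(C(k+r))}\ \ge\ 1-\frac{3}{e^2(k+r)^2}\ >\ \frac12 .$$

A *rearrangement* of $\mathbf x^\star$ is obtained by permuting the ratios $x_i^\star/w_i$ among the coordinates of $T$. It has the same mismatch counts as $\mathbf x^\star$.

**Proposition 2.** *Let $\mathbf A\in\mathbb R^{m\times n}$ be any matrix, possibly depending on $\mathbf w$. If a uniformly random rearrangement of $\mathbf x^\star$ is recovered with probability at least $1/2$, then $m\ge\Psi/700$. By averaging, the same bound holds for any random design that recovers each rearrangement with probability at least $1/2$.*

The third result identifies which part of $\mathbf w$ is useful to the encoder.

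**Proposition 3.** *(a) If $m\ge C(s_w+r)$, there is a design depending only on $n$, $m$ and $s_w+r$ that recovers $\mathbf x^\star$ with probability above $1/2$.*

*(b) Suppose a design sees $\mathbf w$ only through the magnitudes $|w_i|$. Suppose it succeeds with probability at least $1/2$ for each pair obtained from $(\mathbf x^\star,\mathbf w)$ by negating both vectors on some set of coordinates. Then $m\ge(s_w+r)/4$.*

**Remark 1.** By (2), $\Psi\le r+2s_w\le4(s+\xi/2)$. Up to a constant factor, Proposition 1 therefore removes the logarithmic term of (3). It also reduces the linear term when $k\ll s_w$. Proposition 2 shows that no further improvement in order is possible.

**Remark 2.** Let $c\ge z$ and $r=0$. With no reversed coordinate, $\Psi=k$. With exactly one,
$$\Psi=k\,\frac{\ln(2s_w)}{\ln(2k)}.$$
One sign error thus multiplies the cost. The result can be far larger than the additive guess $k+\ln s_w$.

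**Remark 3.** The law of a centred Gaussian design with diagonal covariance is invariant under sign changes of columns. Proposition 3(b) therefore applies to the design of [7], for every $\varepsilon$ and every fixed signal. By part (a), knowing only the support or the magnitudes of $\mathbf w$ saves an optimal encoder at most a constant factor. Any larger saving requires the signs.

**Remark 4.** The design does not use $q$. The proof of Proposition 1 also works if $k$ and $r$ are replaced throughout by upper bounds, the one for $k$ being at most $s_w$.

### 3.3. Proof of Propositions 1 and 3(a)

We bound a Gaussian distance by altering a random coefficient vector until its image is a subgradient. Two ingredients are borrowed: isolating the support by hashing, as in sketching algorithms [12], and certificates with quadratic peaks, as in super-resolution [13].

**Lemma 1.** *Let $\mathbf F$ be a tree map with $b\ge10^{10}$. Fix $S'\subseteq S\subseteq X$ with $|S|\le\kappa$, and a number $\mu$ with $|\mu|\le1$. Fix targets $\alpha_i$ with $|\alpha_i|\le1$ on $S\setminus S'$ and $|\alpha_i|\le3$ on $S'$. Let*
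$$\mathcal U:=\{\mathbf u\in\mathbb R^X:\ u_i=\mu+\alpha_i\text{ for }i\in S,\ \ |u_j-\mu|\le1\text{ for }j\notin S\}.$$
*With probability at least $1-(e\kappa)^{-(\ln b)/80}$ over the labels,*
$$\mathbb E_{\mathbf g}\operatorname{dist}(\mathbf g,\mathbf F^{-1}\mathcal U)^2\le C_0\big(\kappa+10^{4L}|S'|\big)\ln b,$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* **Isolation of the support.** For $i\in S$, let $\ell_i\le L$ be the first level at which the cell of $i$ contains no other element of $S$. Call this cell $Q^i$. Any two cells are nested or disjoint, so the $Q^i$ are pairwise disjoint. We claim that, with the stated probability,
$$\sum_{i\in S}10^{4\ell_i}\le3\kappa. \tag{7}$$

Reveal the labels of $S$ one at a time. For $1\le\ell\le L$, let $Y_\ell$ count the elements whose prefix $(i_0,\dots,i_{\ell-1})$ has already appeared. Then $|\{i:\ell_i\ge\ell\}|\le2Y_\ell$.

There are $\kappa b^\ell$ possible prefixes, and a used prefix has fewer free labels than an unused one. Each repeat thus has conditional probability at most $b^{-\ell}$. With $y_\ell:=\lceil\kappa(2\cdot10^4)^{-\ell}\rceil$,
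$$\mathbb P(Y_\ell\ge y_\ell)\le\big(e\kappa b^{-\ell}/y_\ell\big)^{y_\ell}\le b^{-\ell y_\ell/2}.$$
If $\ell<(\ln\kappa)/20$, then $y_\ell\ge\sqrt\kappa\ge\ln\kappa$. Hence $\ell y_\ell\ge\max\{\ell,(\ln\kappa)/20\}$ for every $\ell$, and the probabilities sum to at most
$$b^{-(\ln\kappa)/80}\sum_{\ell\ge1}b^{-\ell/4}\le(e\kappa)^{-(\ln b)/80}.$$
Outside these events, $Y_\ell<\kappa(2\cdot10^4)^{-\ell}$ for all $\ell$. The sum in (7) is then at most $\kappa+2\kappa\sum_{\ell\ge1}2^{-\ell}=3\kappa$. Fix such labels.

**Truncation.** Form $\hat{\mathbf g}$ by setting $g_\emptyset$ to zero and projecting each level-$\ell$ block of $\mathbf g$ onto the ball of radius $2^{\ell+1}\sqrt{p+2}$. Gaussian concentration gives, for $a\ge0$,
$$\mathbb E\big(\|\mathbf g_Q\|-\sqrt{p+2}-a\big)_+^2\le2e^{-a^2/2}.$$
Here $a\ge2^\ell\sqrt p$, so a level-$\ell$ block contributes at most $2b^{-8(\ell+1)}$. There are at most $\kappa b^{\ell+1}$ such blocks. Therefore
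$$\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2\le1+\kappa. \tag{8}$$

**Smoothness of the truncated field.** Write $\varphi:=\mathbf F\hat{\mathbf g}=\sum_\ell\varphi_\ell$. On each level-$\ell$ cell,
$$\varphi_\ell=\beta^0+\langle\boldsymbol\beta^1,\boldsymbol\tau_\ell\rangle+\beta^2\|\boldsymbol\tau_\ell\|^2,\qquad\|(\beta^0,\boldsymbol\beta^1,\beta^2)\|\le\delta\,50^{-\ell},\quad\delta:=\tfrac1{40}.$$
Using the coefficients of $Q_\ell(i)$, define
$$\mathbf d_\ell(i):=5^\ell\big(\boldsymbol\beta^1+2\beta^2\boldsymbol\tau_\ell(i)\big),\qquad\mathbf d(i):=\sum_\ell\mathbf d_\ell(i).$$
We have $|\varphi_\ell|\le2\delta\,50^{-\ell}$ and $\|\mathbf d_\ell(i)\|\le2\delta\,10^{-\ell}$. In particular, $|\varphi|\le1$ and $\|\mathbf d(i)\|\le1$.

Let $i\ne j$ share a level-$0$ cell, and put $\boldsymbol\Delta:=\boldsymbol\tau_0(j)-\boldsymbol\tau_0(i)$. If their labels first differ in position $a\ge1$, then $\|\boldsymbol\Delta\|\ge5^{-a}/2$. Consider the remainders
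$$R_\ell:=\varphi_\ell(j)-\varphi_\ell(i)-\langle\mathbf d_\ell(i),\boldsymbol\Delta\rangle.$$

- For $\ell<a$, the two indices share a level-$\ell$ cell and $\boldsymbol\tau_\ell(j)-\boldsymbol\tau_\ell(i)=5^\ell\boldsymbol\Delta$. Thus $|R_\ell|=|\beta^2|\,25^\ell\|\boldsymbol\Delta\|^2\le\delta\,2^{-\ell}\|\boldsymbol\Delta\|^2$.
- For $\ell\ge a$, we have $5^{-\ell}\le2\|\boldsymbol\Delta\|$. Thus $|R_\ell|\le4\delta\,50^{-\ell}+2\delta\,10^{-\ell}\|\boldsymbol\Delta\|\le20\delta\,2^{-\ell}\|\boldsymbol\Delta\|^2$.

Summing over $\ell$ gives
$$\big|\varphi(j)-\varphi(i)-\langle\mathbf d(i),\boldsymbol\Delta\rangle\big|\le\|\boldsymbol\Delta\|^2. \tag{9}$$

**Local corrections.** Let $i\in S$ and $\ell=\ell_i$, and let $\bar\alpha_i$ be the point of $[-1,1]$ nearest to $\alpha_i$. On $Q^i$, add to $\varphi$ the function
$$\pi_i(j):=-\varphi(i)-5^{-\ell}\big\langle\mathbf d(i),\boldsymbol\tau_\ell(j)-\boldsymbol\tau_\ell(i)\big\rangle+\bar\alpha_i\big(1-\|\boldsymbol\tau_\ell(j)-\boldsymbol\tau_\ell(i)\|^2\big).$$
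The sum equals $\bar\alpha_i$ at $i$. At any other $j\in Q^i$ we have $25^\ell\|\boldsymbol\Delta\|^2\le1/4$, so (9) gives
$$|\varphi(j)+\pi_i(j)|\le\|\boldsymbol\Delta\|^2+1-25^\ell\|\boldsymbol\Delta\|^2\le1.$$
As a function of $\boldsymbol\tau_\ell(j)$, the correction $\pi_i$ has constant, linear and quadratic coefficients of norm at most $9/4$, $3/2$ and $1$. It is therefore produced by changing the block of $Q^i$ by a vector of norm at most $3t\,100^{\ell_i}$.

Next, for each $i\in S'$, move the value at $i$ from $\bar\alpha_i$ to $\alpha_i$ using its level-$L$ cell. This changes one coefficient by at most $2t\,100^L$ and affects no other index. Finally, set $\zeta_\emptyset=\mu$.

The resulting vector $\boldsymbol\zeta$ satisfies $\mathbf F\boldsymbol\zeta\in\mathcal U$. By (7) and (8),
$$\mathbb E\|\mathbf g-\boldsymbol\zeta\|^2\le4\big((1+\kappa)+27t^2\kappa+4t^2\,10^{4L}|S'|+1\big).$$
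Since $t^2=O(\ln b)$, the lemma follows. ∎

**Conversion to an isotropic problem.** Write $\mathbf A=\mathbf G\mathbf B^{\mathsf T}$ with $\mathbf G$ standard Gaussian. Let $\mathcal D$ be the descent cone of $f$ at $\mathbf x^\star$, which is polyhedral, and let $\Omega$ be the set of unit vectors in $\mathbf B^{\mathsf T}\mathcal D$. Since $\mathbf B^{\mathsf T}$ is injective, recovery can fail only if $\ker\mathbf G$ meets $\Omega$. We may assume that $\Omega$ is nonempty.

If $\mathbf B\boldsymbol\zeta\in\partial f(\mathbf x^\star)$ and $\mathbf h\in\mathcal D$, then $\langle\boldsymbol\zeta,\mathbf B^{\mathsf T}\mathbf h\rangle\le0$. Hence $\langle\mathbf g,\mathbf a\rangle\le\|\mathbf g-\boldsymbol\zeta\|$ for every $\mathbf a\in\Omega$, and
$$\omega(\Omega)^2\le\mathbb E\operatorname{dist}\big(\mathbf g,\mathbf B^{-1}\partial f(\mathbf x^\star)\big)^2. \tag{10}$$
The right side is a sum over the two blocks of $\mathbf B$.

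**Computation of the bound.** Fix $\theta:=1/(32C_0)$ and $C:=160/\theta$. Since $m\ge C\Psi\ge C\kappa_a$, we have $b_a\ge10^{10}$ and
$$\theta m/\kappa_a\le\ln b_a\le2\theta m/\kappa_a.$$

On $T$, apply Lemma 1 as follows.

- If $c\ge z$, take $\mu=1$ and let $S$ be the coordinates that are not exact. Use $\alpha_i=-3$ on reversed coordinates, $-1$ on vanished and shrunk ones, and $1$ on enlarged ones.
- If $c<z$, take $\mu=-1$ and let $S$ be the coordinates that are not vanished. Use $\alpha_i=3$ on enlarged coordinates, $1$ on exact and shrunk ones, and $-1$ on reversed ones.

Let $S'$ be the set where $|\alpha_i|=3$. In both cases $|S|=k$ and $|S'|=q$, and $\mathcal U$ lies in the product of the sets in Table 1.

If $q\ge1$, the minimality of $L$ and the condition $m\ge C\Psi$ give
$$L\le\frac{\ln(s_w/k)}{\ln b_1}\le\frac{k\ln(s_w/k)}{\theta m}\le\frac{\ln(2k/q)}{160}.$$
Hence $10^{4L}q\le2k$, which also holds when $q=0$. The block $T$ therefore contributes at most $6C_0\theta m$ to (10).

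On $T^c$, take $\mu=0$ and $S'=\emptyset$, let $S$ be the $r$ missed coordinates, and use $\alpha_i=\operatorname{sign}x_i^\star$. This block contributes at most $2C_0\theta m$.

Thus $\omega(\Omega)^2\le m/4$ whenever both sets of labels satisfy the conclusion of Lemma 1. By Theorem 1, the total failure probability is at most
$$(e\kappa_1)^{-2m/(C\kappa_1)}+(e\kappa_2)^{-2m/(C\kappa_2)}+e^{-m/50}.$$
The function $\ln(ex)/x$ decreases from $1$ on $[1,\infty)$, and $\kappa_a\le k+r$. Each of the three terms is therefore at most $(e(k+r))^{-2m/(C(k+r))}$. This proves Proposition 1.

For Proposition 3(a), take $\mathbf B=2\mathbf F$ for a single tree map on $\{1,\dots,n\}$, with $\kappa=s_w+r$ and $b=\lceil e^{\theta m/\kappa}\rceil$. Apply Lemma 1 with $\mu=0$, $S=T\cup\operatorname{supp}\mathbf x^\star$, $S'=\emptyset$ and any $\alpha_i\in\frac12\partial_if$. Again $\omega(\Omega)^2\le m/4$, and the failure probability is at most $2e^{-2}$. ∎

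### 3.4. Proof of Propositions 2 and 3(b)

**The linear terms.** For a pair $(\mathbf x,\mathbf w)$, call $i$ *free* if $x_i\notin\{0,w_i\}$. Call $i$ an *endpoint* if $w_i\ne0$ and $x_i\in\{0,w_i\}$. The *inward sign* of an endpoint is the direction from $x_i$ into the segment between $0$ and $w_i$. The next lemma is a coarse form of the sign-pattern counting used for projected hypercubes [14].

**Lemma 2.** *Fix $\mathbf A$ with $m\ge1$ rows. A recovered pair has at most $m$ free coordinates. Moreover, consider a family of recovered pairs in which all coordinates of a set $I$ are endpoints. If their inward signs cover at least half of $\{\pm1\}^I$, then $|I|\le3m$.*

*Proof.* Near $\mathbf x$, the objective is affine in the free coordinates. Uniqueness forces the corresponding columns to be independent.

Any $m+1$ coordinates of $I$ support a nonzero $\mathbf h\in\ker\mathbf A$. If the inward signs agree with the signs of $\mathbf h$ on its support, a small step along $\mathbf h$ leaves the objective unchanged. The family therefore shatters no set of size $m+1$. The Sauer–Shelah lemma [15] says that such a family has at most $\sum_{j\le m}\binom{|I|}{j}$ sign patterns. This reaches $2^{|I|-1}$ only if $|I|\le2m+1\le3m$. ∎

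For Proposition 3(b), average over the sign changes on the $c+z$ endpoints. Some matrix succeeds for at least half of them, so $c+z\le3m$. The other $s_w+r-c-z$ coordinates of $T\cup\operatorname{supp}\mathbf x^\star$ are free. Hence $s_w+r\le4m$, as claimed.

We turn to Proposition 2. After changing the signs of columns, we may assume $\mathbf w\ge0$. The map $\mathbf x\mapsto\mathbf w-\mathbf x$ preserves the objective and recovery. It exchanges exact with vanished coordinates, and reversed with enlarged ones. So we may also assume $c\ge z$.

There are $r+k-z$ free coordinates, so $r+k-z\le m$. Generate a random rearrangement in three steps:

1. Place the free ratios at random.
2. Choose $z$ disjoint ordered pairs at random among the remaining $c+z$ coordinates of $T$.
3. Toss a coin for each pair to decide which member is vanished.

For some outcome of the first two steps, at least half of the coin outcomes lead to recovery. Lemma 2, applied to the first members of the pairs, gives $z\le3m$. Therefore
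$$r+k\le4m. \tag{11}$$
This settles the case $q=0$. Assume from now on that $q\ge1$.

**Hiding the reversed coordinates.** The rest of the proof is a volume argument in the spirit of [16, 17]. Those arguments assume uniform or stable recovery, and neither is available here. Instead, we use the fact that the reversed coordinates could be any part of a larger set of errors.

Call vanished and shrunk ratios *low*, and enlarged ratios *high*. Select the more numerous of these two classes, and let $d$ be its size. Put
$$J:=\lfloor(q+d)/q\rfloor,\qquad K:=Jq.$$
Since $q+d\ge k/2$, we have $k/4\le K\le k$.

Mark the $q$ reversed ratios and $K-q$ ratios of the selected class. Fix the positions of the other $k-K$ non-exact ratios so that the conditional recovery probability is still at least $1/2$. Let $X$ be the remaining $c+K$ coordinates of $T$. Note that $|X|/K\ge s_w/k$.

The marked ratios can be placed uniformly as follows. Draw a uniform sequence $P=(P_1,\dots,P_J)$ of disjoint $q$-subsets of $X$, with union $S(P)$, and an independent uniform index $a\in\{1,\dots,J\}$. Put the reversed ratios on $P_a$ and the other marked ratios on $S(P)\setminus P_a$, in random order.

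Let $V$ be the row space of $\mathbf A$ restricted to $X$, so that $\dim V\le m$. If the signal is recovered, the row space contains a subgradient. By Table 1, half of its restriction to $X$ is a vector $\mathbf u\in V$ with
$$\begin{aligned}
&u_i=-1&&\text{on }P_a,\\
&0\le u_i\le1&&\text{on }X\setminus S(P),\\
&-1\le u_i\le0\ \text{(low case)},\quad u_i=1\ \text{(high case)}&&\text{on }S(P)\setminus P_a.
\end{aligned}\tag{12}$$
Call $a$ *certified* for $P$ if such a vector exists. Call $P$ *good* if at least $J/4$ indices are certified. Since $\frac12\le\mathbb P(\text{good})+\frac14(1-\mathbb P(\text{good}))$, a random $P$ is good with probability at least $1/3$.

**Three moments.** Write $u(E):=\sum_{i\in E}u_i$. To each $P$, associate three linear functionals on $V$:
$$M_\nu^P(\mathbf u):=\sum_{j=1}^Jj^\nu\,u(P_j),\qquad\nu=0,1,2.$$
In the norm $\|\cdot\|_*$ dual to the sup norm on $V$, we have $\|M_\nu^P\|_*\le qJ^{\nu+1}$.

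The unit ball of a normed space of dimension at most $m$ is covered by at most $(1+2/\eta)^m$ balls of radius $\eta$. Taking $\eta=1/(16J^3)$, we can partition all sequences into at most $(33J^3)^{3m}$ classes such that, for $P$ and $P'$ in the same class,
$$\|M_\nu^P-M_\nu^{P'}\|_*\le\tfrac18\,qJ^{\nu-2},\qquad\nu=0,1,2. \tag{13}$$

We claim that if $P$ and $P'$ share a class and $a$ is certified for $P$, then
$$|P_a\cap S(P')|\ge q/2. \tag{14}$$
Let $\mathbf u$ satisfy (12), and write $S=S(P)$ and $S'=S(P')$.

In the low case, (12) and (13) give
$$|P_a\setminus S'|\le u(S'\setminus S)-u(S\setminus S')=(M_0^{P'}-M_0^P)(\mathbf u)\le q/8,$$
which implies (14).

In the high case, put $\bar u_i:=1-u_i$. This vector equals $2$ on $P_a$, vanishes on $S\setminus P_a$, and lies in $[0,1]$ elsewhere. Use the weights
$$\gamma_j:=1-(j-a)^2=(1-a^2)+2aj-j^2,$$
which satisfy $\gamma_a=1$ and $\gamma_j\le0$ for $j\ne a$. Then
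$$\sum_j\gamma_j\bar u(P_j)=2q,\qquad\sum_j\gamma_j\bar u(P_j')\le\bar u(P_a')\le q+|P_a\cap P_a'|.$$
All the groups have size $q$, so the constant part of $\bar{\mathbf u}$ cancels in the difference of these two sums. By (13), the difference is at most
$$J^2\cdot\frac{q}{8J^2}+2J\cdot\frac q{8J}+\frac q8=\frac q2.$$
Hence $|P_a\cap P_a'|\ge q/2$, which proves (14).

**Counting.** If $P$ is good, summing (14) over its certified indices gives $|S(P)\cap S(P')|\ge K/8$ for every $P'$ in its class. A uniformly random $K$-subset of $X$ contains $j$ given points with probability at most $(K/|X|)^j$. So a class containing a good sequence has probability at most $2^K(k/s_w)^{K/8}$. It follows that
$$\tfrac13\le(33J^3)^{3m}\,2^K\,(k/s_w)^{K/8}.$$
Taking logarithms and using $8\ln6<15$,
$$3m\ln(33J^3)\ge\tfrac K8\big(\ln(s_w/k)-15\big).$$
Now $\ln(33J^3)\le6\ln(2k/q)$ and $K\ge k/4$. Together with (11), this yields
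$$k\,\frac{\ln(s_w/k)}{\ln(2k/q)}\le576\,m+\frac{15k}{\ln2}\le663\,m.$$
Adding (11) gives $\Psi\le667\,m$, which proves Proposition 2. ∎

## 4. COMPARISON OF THE BOUNDS

By (2), the bound (3) has order at least $s_w+r\ln\big(en/(s_w+r)\big)$ for every $\varepsilon$. Table 2 lists the optimal order in several regimes. Its entries follow from Propositions 1 and 2; we report no simulations.

**Table 2.** Optimal number of measurements, up to absolute constants.

| regime | optimal order |
|---|---|
| $c\ge z$, no sign errors | $r+k$ |
| $c\ge z$, $1\le q\le\sqrt k$ | $r+k\ln(2s_w)/\ln(2k)$ |
| $c\ge z$, $q\ge k/10>0$ | $r+k\ln(es_w/k)$ |
| dense $\mathbf w$ ($s_w=n$), $s<n/2$, no enlarged coordinate | $s$ |
| dense $\mathbf w$, $s<n/2$, $q\ge1$ enlarged coordinates | $s+s\ln(n/s)/\ln(2s/q)$ |

In the last two rows, the design of [7] needs at least $n/4$ measurements, by Remark 3. However, the constant $C$ produced by our proof is very large, and we do not claim a numerical advantage over (3) at the sizes simulated in [7].

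## 5. CONCLUSIONS

For noiseless recovery of a fixed signal by $\ell_1$-$\ell_1$ minimization, the best encoder with side information needs a number of measurements of order $\Psi$. A Gaussian design with a tree-structured covariance attains this order, and no matrix improves on it. The optimum does not depend on the ambient dimension. A logarithm of the support size survives only through the $q$ coordinates whose subgradients are separated from those of the predominant endpoint type, exact or vanished.

Our covariance can be very ill-conditioned, and we make no claim about stability under noise. The sharp constants, and the optimum for one matrix that must recover all signals simultaneously, are not determined here.
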